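# The Sample Complexity of Potential Outcome Rankings under Rank Invariance and a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawakami and Tian (2025) compare $K$ actions through the probability of a potential outcome ranking (PoR) and the probability of giving the best outcome (PoB). Under rank invariance, their stated error rate corresponds to $K^3/\varepsilon^2$ subjects for accuracy $\varepsilon$. We determine how far this can be improved. Their assumptions alone permit no rate, whatever the estimator. Under an added margin condition with a fixed constant, and for large $K$ and small $\varepsilon$, we find the minimax sample sizes up to constant factors. With equal allocation, estimating a PoR or selecting an $\varepsilon$-optimal ranking takes $\Theta(K^3/(\varepsilon^2\log K))$ subjects, and estimating a PoB takes $\Theta(K^3/\varepsilon^2)$. With adaptive allocation, estimating one given PoR or PoB takes $\Theta(K^2\varepsilon^{-2}\log^2\min\{K,1/\varepsilon\})$ subjects.

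## 1 Introduction

A decision criterion is useful only if an experiment of feasible size can evaluate it. For the expected potential outcome (PO), the cost is well understood. With bounded outcomes, $O(K/\varepsilon^2)$ adaptively assigned subjects find an $\varepsilon$-optimal action among $K$ (Even-Dar, Mannor, and Mansour 2002).

Kawakami and Tian (2025) propose two criteria that compare the POs $Y_1,\dots,Y_K$ within an individual:
$$S_{PoR}(\boldsymbol r)=\mathbb P(Y_{r_1}>\dots>Y_{r_K}),\qquad S_{PoB}(a)=\mathbb P(Y_a>Y_k\text{ for all }k\ne a).$$
They identify both under rank invariance (Heckman, Smith, and Clements 1997). Their Theorem 3 states the estimation rate $\sum_k (N^{(k)})^{-1/2}$, where $N^{(k)}$ subjects receive action $k$. For $N$ subjects in total, this expression is smallest under equal allocation, where it equals $K^{3/2}N^{-1/2}$. They give no lower bound, and they suggest bandit problems as future work. We ask:

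> (**Question 1**) *How many subjects can a better estimator save?*
>
> (**Question 2**) *How many subjects can a better experiment save?*

We first show that some further assumption is needed for any rate to hold. We then impose a margin condition, under which the plug-in estimator does achieve $K^{3/2}N^{-1/2}$ with equal allocation. Table 1 answers both questions under this condition. A better estimator saves a factor of order $\log K$ for PoR and only a constant for PoB. A better experiment saves almost a factor of $K$ for both.

| Task | Equal allocation | Adaptive allocation |
|---|---|---|
| Estimate a given PoR | $K^3/(\varepsilon^2\log K)$ | $K^2\varepsilon^{-2}\log^2\min\{K,1/\varepsilon\}$ |
| Estimate a given PoB | $K^3/\varepsilon^2$ | $K^2\varepsilon^{-2}\log^2\min\{K,1/\varepsilon\}$ |

*Table 1: Necessary and sufficient sample sizes, up to constants, for a fixed margin constant $A\ge12$, large $K$, and small $\varepsilon$. Each lower bound also holds for selecting an $\varepsilon$-optimal ranking or action.*

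For $K=2$, the target is the dominance index of Álvarez-Esteban et al. (2017), and its plug-in estimator is Galton's rank order statistic. Del Barrio, Cuesta-Albertos, and Matrán (2022) show that the rate of this statistic depends on how the two distributions touch. We know of no earlier minimax result in $K$.

Several of our tools have established sources. Logarithmic gains from smooth approximation, and lower bounds from moment matching, were developed for additive functionals by Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Our adaptive design uses multilevel Monte Carlo (Giles 2008), which Giles and Haji-Ali (2019) combine with adaptive sign tests to obtain cost $O(\varepsilon^{-2}\log^2\varepsilon)$ in nested simulation. Wang et al. (2022) prove polynomial gains from adaptivity for other bandit functionals. The new difficulty here is that PoR and PoB integrate a *product* of $K-1$ discontinuous comparisons between unknown distributions.

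## 2 Illustrating Example

This section is informal.

**Educational scenario.** A student with ability rank $u\in(0,1)$ scores $u$ in the standard class. There are also about $K$ special classes. Special class $i$ gives score $v_i$ to students with $u>v_i-\theta_i$, and score zero to the rest. If the intervals $(v_i-\theta_i,v_i)$ are disjoint, the PoB of the standard class is $1-\sum_i(\theta_i)_+$.

With $n$ students per class, each $\theta_i$ is known to within about $n^{-1/2}$. When the $\theta_i$ are near zero, the errors in their positive parts accumulate to $K/\sqrt n$. The sum can be estimated more cheaply by studying most classes roughly and a few random classes precisely. In general, however, the intervals have unknown locations and may overlap. Our adaptive design therefore uses the data to decide which classes to study together.

## 3 Notations and Backgrounds

Let $F_k$ be the CDF of $Y_k$, and let $Q_k(u)=\inf\{y:F_k(y)\ge u\}$. We write $|B|$ for the Lebesgue measure or cardinality of a set, $|x|$ for the maximum norm of a vector, and $\|\cdot\|$ for the supremum norm. The first three assumptions are those of Kawakami and Tian, with exogeneity stated for an experiment.

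**Assumption 1 (Differentiability).** Each $F_k$ is differentiable.

**Assumption 2 (Exogeneity).** A subject assigned action $k$ yields a draw from $F_k$, independently of the past.

**Assumption 3 (Rank invariance).** $Y_k=Q_k(U)$ for all $k$, where $U$ is uniform on $(0,1)$.

**Designs.** *Equal allocation* gives each action $N/K$ subjects. *Adaptive allocation* assigns at most $N$ subjects one at a time, using earlier outcomes and external randomness.

**Tasks.** To *estimate* a PoR or PoB is to output a number within $\varepsilon$ of it. To *select* is to output a ranking (or action) whose PoR (or PoB) is within $\varepsilon$ of the largest. The *sample complexity* of a task is the least $N$ for which some procedure succeeds with probability at least $0.9$ on every model in a given class.

**Probabilistic tools.** We use two published inequalities.

- An empirical CDF of $n$ observations satisfies the DKW inequality $\mathbb P(\|\hat F-F\|>t)\le2e^{-2nt^2}$ (Massart 1990). Hence $\mathbb E\|\hat F-F\|^p\le C_pn^{-p/2}$.
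- A sum of i.i.d. copies of a centered variable $X$ is within Wasserstein-1 distance $\mathbb E|X|^3/\mathbb EX^2$ of the centered normal law with the same variance (Goldstein 2010).

## 4 A Margin Condition for PoR and PoB

The rate in Theorem 3 of Kawakami and Tian needs an additional hypothesis. We show this by a slow-rate construction in the style of Devroye (1982).

**Proposition 1 (No rate without a margin).** *Let $K=2$. For every sequence of designs and estimators of $S_{PoR}(1,2)$ and every positive sequence $a_N\to0$, there is a model on which the error is not $O_p(a_N)$. The model satisfies Assumptions 1–3, has smooth positive densities, and has $\mathbb P(Y_1=Y_2)=0$.*

We therefore add a condition of the type introduced by Mammen and Tsybakov (1999).

**Assumption 4 (Margin).** For all $j\ne k$ and $t>0$, a variable $Y$ with CDF $(F_j+F_k)/2$ satisfies
$$\mathbb P\big(|F_j(Y)-F_k(Y)|\le t\big)\le At.$$

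Let $\mathcal P_K(A)$ be the class of models satisfying Assumptions 1–4. From now on, $c$ and $C$ denote positive constants that depend at most on $A$.

**Remark.** Like PoR and PoB, Assumption 4 is invariant under increasing transformations of the outcome. Holding $A$ fixed as $K$ grows is a real restriction: simulation model (C) of Kawakami and Tian needs $A\ge2K$. Our lower bounds hold already for $A=12$.

**Gap functions.** For an ordered pair $e=(j,k)$ and $x\in\mathbb R^2$, define
$$d_e(x)=\sup_y\min\{x_1-F_j(y),\,F_k(y)-x_2\}.$$
For $u\in(0,1)$, put $\mathbf u=(u,u)$, $d_e(u)=d_e(\mathbf u)$, and $\chi_e(u)=\mathbb I(d_e(u)>0)$. The gap is 1-Lipschitz in $x$, and also in $(F_j,F_k)$ under the supremum norm. We write $\hat d_e$ for the gap computed from empirical CDFs.

**Lemma 1.** *For every $y$, the value $d_e(u)$ lies between $u-F_j(y)$ and $F_k(y)-u$. In $\mathcal P_K(A)$, we have $|\{u:|d_e(u)|\le t\}|\le2At$, and $\chi_e=\mathbb I(Q_j>Q_k)$ almost everywhere.*

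Thus both criteria have the form
$$S=\int_0^1\prod_{e\in\mathcal E}\chi_e(u)\,du,\qquad|\mathcal E|=K-1. \tag{1}$$
For PoR, $\mathcal E$ consists of the consecutive pairs of the ranking. For PoB, it consists of the pairs $(a,k)$ with $k\neq a$. The *plug-in estimator* $\hat S$ replaces $\chi_e$ by $\mathbb I(\hat Q_j>\hat Q_k)$.

**Proposition 2 (Plug-in error).** *In $\mathcal P_K(A)$, with $\delta_k=\|\hat F_k-F_k\|$,*
$$|\hat S-S|\le2A\sum_{(j,k)\in\mathcal E}(\delta_j+\delta_k).$$

**A multiscale test.** Both of our improvements use one test of the hypothesis $d_e(u)>0$. Fix $\ell>0$ and an integer $J\ge1$, and put
$$\tau_j=16^j\ell,\qquad h_j=8^j\ell,\qquad w_j=64^{-j}.$$
The test examines noisy readings $R_J(u),\dots,R_1(u)$ of $d_e(u)$, in that order. It *accepts* at the first level $j$ with $R_j(u)>\tau_j$, and its *charge* is then $W_e(u)=w_j$. If it never accepts, $W_e(u)=w_0=1$.

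**Lemma 2.** *In $\mathcal P_K(A)$, suppose $\sup_u|R_j(u)-d_e(u)|\le\xi_j$ with $\mathbb E\xi_j^{10}\le Ch_j^{10}$. Then, for every measurable $B\subseteq(0,1)$,*
$$\Big[\mathbb E\Big(\int_B|1-W_e-\chi_e|\,du\Big)^2\Big]^{1/2}\le w_J|B|+C\ell.$$

## 5 Estimation and Selection under Equal Allocation

In Theorems 1–3, $K_0$ and $\varepsilon_0>0$ are absolute constants, and the constants in $\Theta$, $\Omega$, and $O$ depend at most on $A$.

**Theorem 1 (PoR).** *Let $A\ge12$, $K\ge K_0$, and $\varepsilon\le\varepsilon_0$. Under equal allocation, each of the following tasks has sample complexity $\Theta(K^3/(\varepsilon^2\log K))$ over $\mathcal P_K(A)$:*

1. *estimating the PoR of a given ranking;*
2. *estimating all $K!$ PoRs simultaneously;*
3. *selecting a ranking.*

The estimator replaces the product in (1) by the probability that imaginary multiscale tests all accept with total charge below one. These tests are more precise than the data. Nevertheless, their acceptance probability can be estimated by deconvolution, because the limit on the charge also limits the variance.

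**Theorem 2 (PoB).** *Let $A\ge12$, $K\ge K_0$, and $\varepsilon\le\varepsilon_0$. Under equal allocation, estimating the PoB of a given action has sample complexity $\Theta(K^3/\varepsilon^2)$ over $\mathcal P_K(A)$. Selecting an action has sample complexity $\Omega(K^3/\varepsilon^2)$ and $O(K^3\log K/\varepsilon^2)$.*

**Remark.** Under equal allocation and for large $K$, selecting one of $K!$ rankings is thus easier than selecting one of $K$ actions. An action enters at most two comparisons in a PoR, but it enters all $K-1$ comparisons in its own PoB.

## 6 Estimation under Adaptive Allocation

**Theorem 3 (PoR and PoB).** *Let $A\ge12$, $K\ge K_0$, and $\varepsilon\le\varepsilon_0$. Under adaptive allocation, estimating a given PoR and estimating a given PoB each have sample complexity*
$$\Theta\!\left(\frac{K^2}{\varepsilon^2}\log^2\min\{K,1/\varepsilon\}\right)$$
*over $\mathcal P_K(A)$. The lower bound also holds for selecting a ranking and for selecting an action.*

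Here the multiscale tests are run on real subjects. Stopping at random, with probability equal to the charge, lets us evaluate a product of any number of comparisons at the expected cost of one.

## 7 Conclusion

Under rank invariance and a fixed margin, the cubic dependence on $K$ is unavoidable with equal allocation, apart from one logarithm for PoR. Adaptive allocation makes the cost of estimation nearly quadratic. These results concern orders of growth. Our constants are large, and the gain in Theorem 1 appears only for very large $K$. We leave open the complexity of adaptive selection, the logarithmic gap for selection in Theorem 2, and the optimal dependence on $A$.

## References

- Álvarez-Esteban, P. C.; del Barrio, E.; Cuesta-Albertos, J. A.; and Matrán, C. 2017. Models for the assessment of treatment improvement: The ideal and the feasible. *Statistical Science* 32.
- Cai, T. T.; and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.
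- del Barrio, E.; Cuesta-Albertos, J. A.; and Matrán, C. 2022. The complex behaviour of Galton rank-order statistic. *Bernoulli* 28.
- Devroye, L. 1982. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE TPAMI* 4.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2002. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*.
- Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56.
- Giles, M. B.; and Haji-Ali, A.-L. 2019. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7.
- Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38.
- Heckman, J. J.; Smith, J.; and Clements, N. 1997. Making the most out of programme evaluations and social experiments. *Review of Economic Studies* 64.
- Kawakami, Y.; and Tian, J. 2025. Potential outcome rankings for counterfactual decision making. arXiv preprint, November 2025.
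- Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Mammen, E.; and Tsybakov, A. B. 1999. Smooth discrimination analysis. *Annals of Statistics* 27.
- Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.
- Stefanski, L. A.; and Carroll, R. J. 1990. Deconvoluting kernel density estimators. *Statistics* 21.
- Wang, Y.; Baharav, T. Z.; Han, Y.; Jiao, J.; and Tse, D. 2022. Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*. arXiv:2211.01743.

## Appendix A: Proofs for Section 4

**Proof of Proposition 1.** Choose increasing $N_j$ with $a_{N_j}\le4^{-j}$, for $j\ge1$. Let $b_j$ be smooth, positive on $(2^{-j},2^{1-j})$, and zero elsewhere, with $|b_j'|\le1$. Let $F_1$ be the logistic CDF. For signs $s_j\in\{-1,1\}$, put
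$$F_2=F_1+\sum_j\frac{s_j}{4N_j}\,b_j(F_1).$$
The densities are smooth and positive, ties have probability zero, and $S_{PoR}(1,2)=\sum_j2^{-j}\mathbb I(s_j=1)$.

Flipping $s_j$ moves the target by $2^{-j}$. It moves the law of $N_j$ observations by at most $1/4$ in total variation. So, under uniformly random signs, the error at $N_j$ is at least $2^{-j-1}$ with probability at least $3/8$. By the reverse Fatou lemma, there is a fixed sign sequence for which this probability has $\limsup$ at least $3/8$. Finally, $2^{-j-1}/a_{N_j}\to\infty$. ∎

**Proof of Lemma 1.** The first claim holds because $u-F_j(y)$ is nonincreasing in $y$ and $F_k(y)-u$ is nondecreasing. Let $y_u$ be the $u$-quantile of $(F_j+F_k)/2$. The two expressions agree at $y_u$, so
$$d_e(u)=u-F_j(y_u)=F_k(y_u)-u=\tfrac12(F_k-F_j)(y_u).$$
Assumption 4 now gives the bound on the measure, and in particular $d_e\ne0$ almost everywhere. If $d_e(u)>0$, then $F_j(y_u)<u<F_k(y_u)$, so $Q_j(u)>y_u\ge Q_k(u)$. The case $d_e(u)<0$ is symmetric. ∎

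**Proof of Proposition 2.** If $|d_e(u)|>\delta_j+\delta_k$, the strict inequalities at $y_u$ in the last proof also hold for the empirical CDFs. The empirical comparison is then correct. Apply Lemma 1 and sum over $\mathcal E$. ∎

**Proof of Lemma 2.** Where $d_e>0$, the integrand is $W_e$. Either $W_e=w_J$, or $W_e=w_{j-1}$ for some $1\le j\le J$. In the second case level $j$ did not accept, so $d_e\le\tau_j+\xi_j$.

Where $d_e\le0$, the integrand is at most one. It vanishes unless some level $j$ accepts, which requires $\xi_j>\tau_j+|d_e|$. By Lemma 1, the integral is therefore at most
$$w_J|B|+2A\sum_{j=1}^J\big[w_{j-1}(\tau_j+\xi_j)+\xi_j\mathbb I(\xi_j>\tau_j)\big].$$
The first term in brackets has $L^2$ norm at most $C4^{-j}\ell$. The second has $L^2$ norm at most $(\mathbb E\xi_j^{10})^{1/2}\tau_j^{-4}\le C2^{-j}\ell$. Summing over $j$ completes the proof. ∎

## Appendix B: Proofs of the Upper Bounds

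### Upper bounds in Theorem 2

Let $n=N/K$. By Proposition 2, the expected error for a given action is at most $CK/\sqrt n$. By the DKW inequality and a union bound, the errors for all actions are at most $CK\sqrt{(\log K)/n}$ with probability $0.9$. ∎

### Upper bound in Theorem 1

Give each action three independent batches of $n\ge K$ subjects, and put $L=\log K$. We show that, with probability $0.9$, all PoRs are estimated to within $CK/\sqrt{nL}$. Taking $n$ of order $K^2/(\varepsilon^2L)$ then solves all three tasks.

Let $C_0$ be the absolute constant in (4) below, and let $\gamma=1/(10(C_0+1))$. If $\gamma L<64$, then $K$ is bounded and Proposition 2 suffices. Otherwise, let $m=64^J$ be the largest power of 64 not exceeding $\gamma L$, and put
$$\ell=(mn)^{-1/2},\qquad\rho=\sqrt{L/n}.$$
For $1\le j\le J$, these choices give
$$h_j\le n^{-1/2},\qquad\frac1{nh_j^2}=mw_j\ge1,\qquad\rho\le L\ell,\qquad w_J\rho\le C\ell.$$
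It suffices to achieve error $CK\ell$.

**Step 1: Screening.** Let $\tilde F_k$ and $\tilde Q_k$ be computed from the first batches. Form the possibly unbounded intervals
$$I_k(u)=[\tilde Q_k(u-\rho),\tilde Q_k(u+\rho)].$$
With probability at least $1-2/K\ge 0.95$, we have $\|\tilde F_k-F_k\|\le\rho$ for all $k$. We condition on first batches with this property. Then $Q_k(u)\in I_k(u)$, and every real $y\in I_k(u)$ satisfies $|F_k(y)-u|\le2\rho$.

For a pair $e$, let $B_e$ be the set of $u$ at which its two intervals meet. By Lemma 1, $|d_e|\le2\rho$ on $B_e$, and $|B_e|\le4A\rho$.

For a ranking $\boldsymbol r$, let $O_{\boldsymbol r}(u)$ be the set of its consecutive pairs $e$ with $u\in B_e$. Let $G_{\boldsymbol r}$ be the set of $u$ at which no action's interval lies strictly above the interval of an action ranked before it. Then
$$S_{PoR}(\boldsymbol r)=\int_{G_{\boldsymbol r}}\prod_{e\in O_{\boldsymbol r}(u)}\chi_e(u)\,du.$$

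**Step 2: A smooth substitute.** Let $\kappa$ be the density proportional to $(\sin(t/12)/t)^{12}$. It has a finite tenth moment, and its Fourier transform is supported in $[-1,1]$. Take independent $Z_i\sim\kappa\otimes\kappa$ and $U_i\sim\mathrm{Unif}(0,1)$.

For a gap function $d$ and $x\in\mathbb R^2$, let $\pi_j[d](x)$ be the probability that the test with readings $d(x+h_iZ_i)+h_iU_i$ accepts at level $j$. Then
$$\pi_j[d]=a_j\prod_{i>j}(1-a_i),\qquad a_i(x)=\mathbb E\,\phi\Big(\frac{d(x+h_iZ_i)-\tau_i}{h_i}\Big), \tag{2}$$
where $\phi(t)=\mathbb P(U_1>-t)$ is 1-Lipschitz. Each $a_i$ is a convolution with a rescaling of $\kappa\otimes\kappa$, so its Fourier transform is supported in $\{|\omega|\le1/h_i\}$. Hence that of $\pi_j[d]$ is supported in $\{|\omega|\le8/(7h_j)\}$. Also, $\pi_j[d]$ is $1/\ell$-Lipschitz.

Let $\mathcal J_{\boldsymbol r}(u)$ be the set of vectors $(j_e)\in\{1,\dots,J\}^{O_{\boldsymbol r}(u)}$ with $\sum_ew_{j_e}<1$. Define
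$$\Psi_{\boldsymbol r}(u)=\sum_{(j_e)\in\mathcal J_{\boldsymbol r}(u)}\ \prod_{e\in O_{\boldsymbol r}(u)}\pi_{j_e}[d_e](\mathbf u).$$
This equals $\mathbb P(\sum_{e\in O_{\boldsymbol r}(u)}W_e(u)<1)$ for independent tests. If all the $\chi_e$ equal one, Markov's inequality gives $1-\Psi_{\boldsymbol r}\le\sum_e\mathbb EW_e$. If some $\chi_e$ is zero, then $\Psi_{\boldsymbol r}\le\mathbb P(W_e<1)\le2\mathbb E(1-W_e)$. Lemma 2, with $\xi_j=h_j(|Z_j|+1)$, therefore gives
$$\Big|\int_{G_{\boldsymbol r}}\Psi_{\boldsymbol r}-S_{PoR}(\boldsymbol r)\Big|\le2\sum_{e\in\mathcal E}(w_J|B_e|+C\ell)\le CK\ell. \tag{3}$$

**Step 3: Deconvolution.** We use a kernel of the kind introduced by Stefanski and Carroll (1990). Fix a smooth even function $\vartheta$ that equals one on $[-2,2]^2$ and vanishes outside $[-3,3]^2$. Given $u$, let $s=u(1-u)/n$. Let $k_j$ be the function with Fourier transform
$$\vartheta(h_j\omega)\exp\big(s(\omega_1^2+\omega_2^2)/2\big).$$
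Recall that $s/h_j^2\le mw_j$ and $mw_j\ge1$. As a function of $h_j\omega$, this transform has fixed support, and its derivatives up to order four are at most $\exp(O(mw_j))$. Integrating by parts four times gives
$$\int(1+|z|/h_j)\,|k_j(z)|\,dz\le\exp(C_0mw_j) \tag{4}$$
for an absolute constant $C_0$. The convolution of $k_j$ with $\mathcal N(0,sI)$ has Fourier transform one on $\{|\omega|\le2/h_j\}$. So, for $\alpha'\sim\mathcal N(0,sI)$,
$$\mathbb E\int k_j(z)\,\pi_j[d](\mathbf u-z-\alpha')\,dz=\pi_j[d](\mathbf u). \tag{5}$$

Compute $\hat d_e$ from the second batch of the first action of $e$ and the third batch of its second action. The consecutive pairs of any one ranking then use disjoint data. Put
$$\hat\pi_{e,j}(u)=\int k_j(z)\,\pi_j[\hat d_e](\mathbf u-z)\,dz.$$
By (4), $|\hat\pi_{e,j}|\le\exp(C_0mw_j)$. We claim that, for $u\in B_e$,
$$\big|\mathbb E\hat\pi_{e,j}(u)-\pi_j[d_e](\mathbf u)\big|\le CLn^{-1/8}\exp(C_0mw_j). \tag{6}$$

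**Step 4: Proof of (6).** We show that, near $\mathbf u$, the function $\hat d_e$ is close to a random translate of $d_e$. Let $F,G$ be the two CDFs of $e$. Write their empirical versions as $\Gamma_1\circ F$ and $\Gamma_2\circ G$, where $\Gamma_1,\Gamma_2$ are independent uniform empirical CDFs. Put
$$\alpha_i=\Gamma_i(u)-u,\qquad\beta=n^{-1/8},\qquad\zeta=\max_{i}\sup_{t\in[0,1]}\big(|\Gamma_i(t)-t-\alpha_i|-\beta|t-u|\big).$$

First, $\mathbb E\zeta\le Cn^{-5/8}$. For the range $|t-u|\le n^{-1/4}$, note that increments starting at $u$ have the law of increments starting at zero. Doob's inequality for the martingale $(\Gamma_i(t)-t)/(1-t)$ then gives the bound $C(n^{-1/4}/n)^{1/2}$. Outside this range, the expression is at most $\|\Gamma_i-\mathrm{id}\|^2/(\beta n^{-1/4})$, whose mean is at most $Cn^{-5/8}$.

Next, fix $x$ and $y$. Let $a=x_1-\alpha_1-F(y)$ and $\hat a=x_1-\Gamma_1(F(y))$. Then
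$$|\hat a-a|\le\zeta+\beta|F(y)-u|\le\beta|a|+\zeta+\beta|x-\alpha-\mathbf u|.$$
The same holds for the second argument of the minimum that defines the gap. The maps $t\mapsto t\pm\beta|t|$ are continuous and increasing, so they commute with minima and suprema. Since $|d_e(x-\alpha)|\le2\rho+|x-\alpha-\mathbf u|$, we obtain
$$|\hat d_e(x)-d_e(x-\alpha)|\le\zeta+2\beta(\rho+|\alpha|+|x-\mathbf u|).$$
By (2), it follows that
$$\big|\pi_j[\hat d_e](x)-\pi_j[d_e](x-\alpha)\big|\le C\ell^{-1}\big(\zeta+\beta(\rho+|\alpha|+|x-\mathbf u|)\big).$$
Set $x=\mathbf u-z$, integrate against $|k_j|$ using (4), and take expectations. The result is bounded by the right side of (6).

Finally, Goldstein's inequality couples $\alpha$ with $\alpha'$ so that $\mathbb E|\alpha-\alpha'|\le2/n$. Replacing $\alpha$ by $\alpha'$ costs at most $2(n\ell)^{-1}\exp(C_0mw_j)$, which is of smaller order. Now (5) proves (6).

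**Step 5: The estimator and its bias.** Define $\hat\Psi_{\boldsymbol r}$ by substituting $\hat\pi_{e,j}$ into the formula for $\Psi_{\boldsymbol r}$. Our estimator is
$$\hat\sigma(\boldsymbol r)=\int_{G_{\boldsymbol r}}\hat\Psi_{\boldsymbol r}(u)\,du.$$
The numbers $mw_j$ are distinct elements of $\{1,64,64^2,\dots\}$, so $\sum_j\exp(-mw_j)<1$. Consequently,
$$|\mathcal J_{\boldsymbol r}(u)|\le\exp(m)\Big(\sum_j\exp(-mw_j)\Big)^{|O_{\boldsymbol r}(u)|}\le\exp(m).$$
Hence $|\hat\Psi_{\boldsymbol r}|\le V:=\exp((C_0+1)m)\le K^{1/10}$.

By independence, (6), and a telescoping of each product,
$$|\mathbb E\hat\Psi_{\boldsymbol r}(u)-\Psi_{\boldsymbol r}(u)|\le CVLn^{-1/8}|O_{\boldsymbol r}(u)|.$$
We have $\int|O_{\boldsymbol r}|\le4AK\rho$ and $n\ge K$. So the integral of this bound is at most $CK\ell\,L^2K^{1/10-1/8}\le CK\ell$. Together with (3), this shows that every $\hat\sigma(\boldsymbol r)$ has bias at most $CK\ell$.

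**Step 6: Fluctuations.** Changing the data of one pair $e$ changes $\hat\sigma(\boldsymbol r)$ by at most $2V|B_e|$. McDiarmid's inequality gives
$$\mathbb P\big(|\hat\sigma(\boldsymbol r)-\mathbb E\hat\sigma(\boldsymbol r)|>CV\rho\sqrt K\,t\big)\le2\exp(-t^2). \tag{7}$$

Only a few rankings need this bound. The value $\hat\Psi_{\boldsymbol r}(u)$ is random only if $1\le|O_{\boldsymbol r}(u)|<m$, because each charge is at least $1/m$. Let $H_{\boldsymbol r}$ be the set of such $u\in G_{\boldsymbol r}$.

Suppose $u\in G_{\boldsymbol r}$ and $(r_i,r_{i+1})\notin O_{\boldsymbol r}(u)$. Then, for all $i'>i$,
$$\inf I_{r_i}(u)>\sup I_{r_{i+1}}(u)\ge\inf I_{r_{i'}}(u).$$
So if we delete the first member of each pair in $O_{\boldsymbol r}(u)$, the remaining actions are in strictly decreasing order of left endpoint. The ranking is determined by the deleted actions and their positions. Thus each $u$ belongs to at most $K^{2m}$ of the sets $H_{\boldsymbol r}$.

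All these sets lie in $\bigcup_eB_e$, which has measure at most $2AK^2\rho$. Hence at most $2AK^{2m+2}$ rankings have $|H_{\boldsymbol r}|>\rho$. Apply (7) to these rankings with $t=CL$. Every other ranking has fluctuation at most $2V\rho$. With probability $0.95$, all fluctuations are therefore at most
$$CV\rho\sqrt K\,L\le CK^{0.6}L^2\ell\le CK\ell.\qquad∎$$

### Upper bound in Theorem 3

We estimate a quantity $S$ of the form (1). At *scale* $s\ge1$, run the multiscale test with $\ell_s=8^{-s}$ and $J=s$. The reading at level $j$ is $\hat d_e$, computed from $h_j^{-2}=64^{s-j}$ fresh subjects for each action of $e$.

Write $X_{e,s}=1-W_e$ and $x_{e,s}=\mathbb EX_{e,s}$. Lemma 2 and the DKW inequality give
$$\mathbb E\|X_{e,s}-\chi_e\|_{L^1}^2\le C\ell_s^2. \tag{8}$$
Hence $S_s=\int\prod_ex_{e,s}$ satisfies $|S_s-S|\le C_1K\ell_s$ for some $C_1\ge1$.

Observing the whole function $X_{e,s}$ costs at most $3\ell_s^{-2}$ subjects. Observing it at a single $u$ costs at most $3W_e(u)\ell_s^{-2}$, because sampling stops on acceptance.

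**Step 1: Evaluating a product.** Fix $u$ and a list of pairs, each with a scale at most $s$. Test the pairs at $u$ in order. After testing a pair $f$, stop and return 0 with probability $W_f(u)$. Return 1 if the list is exhausted.

The returned bit has mean equal to the product of the corresponding values $x_{f,\cdot}(u)$. Its expected cost is at most
$$3\ell_s^{-2}\sum_f\mathbb E\big[\mathbb I(f\text{ is reached})\,W_f(u)\big]=3\ell_s^{-2}\,\mathbb P(\text{return }0)\le3\ell_s^{-2}.$$

**Step 2: Increments.** Order $\mathcal E$ arbitrarily. Then
$$S_s-S_{s-1}=\sum_e\int(x_{e,s}-x_{e,s-1})\prod_{f<e}x_{f,s}\prod_{f>e}x_{f,s-1}\,du.$$
Choose $e$ uniformly and observe the function $D=X_{e,s}-X_{e,s-1}$. If $\|D\|_{L^1}=0$, output zero. Otherwise, draw $u$ with density proportional to $|D|$, and use Step 1 to obtain a bit $b$ for the remaining product at $u$. Output
$$(K-1)\,\|D\|_{L^1}\operatorname{sign}(D(u))\,b.$$
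This is unbiased for $S_s-S_{s-1}$. Its expected cost is at most $C\ell_s^{-2}$, and by (8) its variance is at most $CK^2\ell_s^2$.

**Step 3: The initial scale.** Let $s_0$ be the least $s$ with $\ell_s\le\min\{1/K,\varepsilon/\sqrt K\}$. We estimate $S_{s_0}$ without bias as follows.

- If $1/K\le\varepsilon/\sqrt K$, use the bit of Step 1 at a uniform $u$. Its expected cost is at most $CK^2$, and its variance is at most one.
- Otherwise, observe every $X_{e,s_0}$ and output $\int\prod_eX_{e,s_0}$. The cost is at most $CK^2/\varepsilon^2$. By (8) and the Efron–Stein inequality, the variance is at most $CK\ell_{s_0}^2\le C\varepsilon^2$.

**Step 4: Averaging.** Let $s_1$ be the least $s$ with $C_1K\ell_s\le\varepsilon/2$. Then $s_1\ge s_0$, and
$$\Lambda:=s_1-s_0+1\le C\log\min\{K,1/\varepsilon\}.$$
Steps 2 and 3 express $S_{s_1}$ as a sum of $\Lambda$ terms. Each term has an unbiased estimator with expected cost at most $t$ and variance at most $CK^2/t$, for some known $t\le CK^2/\varepsilon^2$.

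Average $\lceil T/t\rceil$ independent copies of each, where $T$ is a large constant times $K^2\Lambda/\varepsilon^2$. The total variance is at most $\varepsilon^2/80$, and the expected cost is at most $CK^2\Lambda^2/\varepsilon^2$. Abort if the cost would exceed twenty times this bound. By the inequalities of Chebyshev and Markov, the procedure fails with probability at most $0.1$. ∎

## Appendix C: Proofs of the Lower Bounds

### The hard models

Let $M=\lfloor K/2\rfloor-1$, $\Delta=1/(8M)$, and $v_i=1/4+i\Delta$ for $1\le i\le M$. Fix a width $\lambda\le1/20$. Fix also a continuous, piecewise linear, strictly increasing function $g$ on $[0,\lambda]$, with $g(0)=0$ and slopes at most one. We use three kinds of action.

- The *reference* is uniform on $[0,1]$.
- The *switch* puts mass $q\ge1/2$ uniformly on $[-1,0]$, and the rest uniformly on $[1,2]$.
- *Challenger $i$* has a parameter $|\theta_i|\le\lambda$. It puts mass $v_i-\theta_i$ uniformly on $[-i-1,-i]$. On $[v_i,v_i+g(\lambda)]$, its CDF is $y+g^{-1}(y-v_i)-\theta_i$. Its remaining mass is uniform on $[v_i+g(\lambda),v_i+2\lambda]$.

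That remaining mass is $v_i'+\theta_i$, where $v_i'=1-v_i-g(\lambda)-\lambda$. Both $v_i-\theta_i$ and $v_i'+\theta_i$ are at least $1/5$. The likelihood of a sample from challenger $i$ is proportional to
$$\mathcal L(\theta)=(v_i-\theta)^{n_-}(v_i'+\theta)^{n_+}, \tag{9}$$
where $n_-$ and $n_+$ count the observations in its first and last pieces.

The challenger has density at least two on $[v_i,v_i+2\lambda]$. It beats the reference at rank $u$ exactly when its CDF at $u$ is below $u$. This happens on $(v_i-\theta_i,v_i+g(\theta_i))$ if $\theta_i>0$, and nowhere otherwise. These intervals lie in $(0,1/2)$. Let $\Sigma$ be the measure of their union.

**The PoB model** requires $\lambda\le\Delta/2$. It consists of the reference, the switch, and the $M$ challengers. The *target* is the reference, and the *rival* is the switch.

**The PoR model** pairs each challenger, and also the switch, with its own copy of the reference. The $M+1$ pairs are translated to disjoint ranges. The *target* ranking lists the pairs from top to bottom, with the reference first in each. The *rival* ranking reverses only the pair containing the switch.

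In both models, any remaining actions are uniform on disjoint intervals below all the others, and are ranked last. The target has probability $q-\Sigma$, the rival has probability $1-q$, and all other candidates together have probability $\Sigma$.

**Both models give members of $\mathcal P_K(12)$.** For any two actions, the line splits into at most four intervals, on each of which one fixed density is at least twice the other. For a challenger and its reference, cut at $0$, $v_i$, and $v_i+2\lambda$. Any other two actions have non-overlapping supports with at most two components each.

On each such interval, $F_j-F_k$ is monotone, and the densities satisfy $(f_j+f_k)/2\le\frac32|f_j-f_k|$. The interval therefore contributes at most $3t$ to the probability in Assumption 4.

The CDFs are piecewise linear, with knots that do not depend on the parameters $\theta_i$. Compose them all with one increasing $C^1$ bijection whose derivative vanishes at the preimages of the knots. This gives Assumption 1, and it changes neither the criteria, the margin, nor the information in the data. Setting $Y_k=Q_k(U)$ gives Assumption 3.

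**Lemma 3 (Reduction to testing).** *Let $z\in[0,1/4]$ and $q=(1+z)/2$. Suppose that $\Sigma<z-\varepsilon$ under one prior and $\Sigma>z+\varepsilon$ under another, each with probability at least $0.9$. If the two resulting laws of the data are within total variation $1/2$, then neither estimation of the target nor selection can succeed with probability $0.9$ on every model.*

*Proof.* The target's probability is $(1-q)+(z-\Sigma)$. So an $\varepsilon$-accurate estimate exceeds $1-q$ in the first case and is below $1-q$ in the second.

In the first case the target is the only $\varepsilon$-optimal candidate, since $\Sigma<1/4<1-q$. In the second case it is not $\varepsilon$-optimal.

Either task would thus give a test with both error probabilities at most $0.2$. This forces total variation at least $0.6$. ∎

### Lower bound in Theorem 2

Use the PoB model with $\lambda=\Delta/2$, $g=\mathrm{id}$, and all $\theta_i=0$. Change the density of the reference to $1+8t$ on $[0,1/8]$ and to $1-8t$ on $[7/8,1]$, where $0\le t\le\lambda$. The verification of the assumptions is unaffected.

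The reference now has quantile $u-t$ in the relevant range. So challenger $i$ beats it exactly on $(v_i,v_i+2t)$, and $\Sigma=2Mt$.

Compare $t=0$ with $t=2\varepsilon/M$, and take $z=2\varepsilon$. Only the $n=N/K$ observations of the reference change in law, each with $\chi^2$-divergence $16t^2$. By Pinsker's inequality, the total variation is at most $\sqrt{8nt^2}$. Lemma 3 forces $n\ge cK^2/\varepsilon^2$. ∎

### Lower bound in Theorem 1

We need moment-matching priors with bounded second moments, so that the challengers' intervals overlap little.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. For every odd $D$, there are laws $\nu_0,\nu_1$ on $[-D,D]$ that have the same first $D$ moments, have second moments at most one, and satisfy $\int x_+\,d(\nu_1-\nu_0)\ge c_0$.*

*Proof.* Let $T_D$ be the Chebyshev polynomial, and put
$$P_0(x)=\frac{T_D(x/D)^2}{x^2}=\frac{\sin^2(D\arcsin(x/D))}{x^2}.$$
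This is a polynomial of degree $2D-2$. It satisfies $0\le P_0\le\min\{1,x^{-2}\}$ on $[-D,D]$, and $P_0\ge1/3$ on $[0,1]$.

Let $P$ be a best uniform approximation to $x_+P_0$ on $[-D,D]$ of degree at most $3D$, with error $\delta\le1$. Then $|P|\le2$. Two applications of Bernstein's inequality bound $|P''|$ on $[-1/4,1/4]$ by an absolute constant $C$. Comparing second differences at zero gives $t/3-4\delta\le Ct^2$ for $0<t\le1/4$. Hence $\delta\ge c_0$.

By the Hahn–Banach theorem, some signed measure $\mu$ of total mass $|\mu|([-D,D])=1$ annihilates the polynomials of degree at most $3D$ and has $\int x_+P_0\,d\mu=\delta$. The measure $P_0\mu$ annihilates the polynomials of degree at most $D$. Its positive and negative parts have equal mass, at most one, and second moments at most one. Complete them to probability laws $\nu_1,\nu_0$ by adding the same atom at zero. ∎

Use the PoR model with $\lambda=1/20$ and $g=\mathrm{id}$. Let $D$ be the least odd integer with $2^D\ge2K$, and let $h=2\varepsilon/(c_0M)$. Under prior $b\in\{0,1\}$, draw the $\theta_i/h$ independently from $\nu_b$. For large $K$, we have $|\theta_i|\le Dh\le\lambda$.

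**Separation.** Let $\Sigma'=2\sum_i(\theta_i)_+$. Its two prior means differ by at least $4\varepsilon$ and are at most $4\varepsilon/c_0$. Its standard deviation is at most $2h\sqrt M\le C\varepsilon/\sqrt K$.

The challengers' intervals become disjoint when their radii are truncated at $\Delta/2$. Therefore
$$0\le\Sigma'-\Sigma\le2\sum_i(\theta_i-\Delta/2)_+\le\sum_i\theta_i^2/\Delta.$$
The right side has mean at most $8M^2h^2\le C\varepsilon^2$. So, for large $K$ and small $\varepsilon$, the separation in Lemma 3 holds with $z$ equal to the midpoint of the two means.

**Indistinguishability.** Relative to $\theta=0$, one observation of a challenger has likelihood ratio $1+\theta\xi$, where $\xi$ is centered and $|\xi|\le5$. For $n=N/K$ observations, the ratio is $\sum_k\theta^k\mathsf e_k$, where $\mathsf e_k$ is the $k$th elementary symmetric polynomial in $\xi_1,\dots,\xi_n$. Under $\theta=0$ these polynomials are orthogonal, and $\mathbb E\mathsf e_k^2\le\binom nk25^k$.

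The first $D$ moments of the priors agree. So the squared total variation between the two mixtures, for one challenger, is at most
$$\sum_{k>D}(Dh)^{2k}\binom nk25^k\le\sum_{k>D}(75\,nDh^2)^k.$$
If $75nDh^2\le1/4$, this total variation is at most $2^{-D}$. For all challengers together it is then at most $M2^{-D}\le1/2$. Lemma 3 forces
$$n\ge\frac{c}{Dh^2}\ge\frac{cK^2}{\varepsilon^2\log K}.\qquad∎$$

### Lower bound in Theorem 3

Use either model, with $\lambda=\Delta/2$. We spread the difference between the priors over many scales. Put
$$b=\frac1{16}\min\Big\{\frac1M,\frac{\varepsilon}{\sqrt M}\Big\},\qquad J=\Big\lfloor\log_{10}\frac{Mb}{160\varepsilon}\Big\rfloor,\qquad b_j=10^{-j}b,\qquad\eta=\frac{36\varepsilon}{MJ}.$$
For large $K$ and small $\varepsilon$, we have $J\ge1$ and $J\ge c\log\min\{K,1/\varepsilon\}$.

**The priors.** For digits $a_1,\dots,a_J\in\{0,1,2\}$, define
$$\theta=\sum_ja_jb_j,\qquad g(\theta)=\frac16\sum_ja_j^2b_j.$$
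Suppose two digit strings first differ at position $j$. The one with the larger digit has $\theta$ larger by at least $7b_j/9$, and has $\sum_k a_k^2b_k$ larger by an amount in $[5b_j/9,40b_j/9]$. So $g$ is strictly increasing on these points, with slopes at most one. Interpolate it linearly and extend it to $[0,\lambda]$ with slope one.

Under both priors, $\theta_1,\dots,\theta_M$ are i.i.d. Under prior 0, the digits are independent and uniform. Prior 1 has density
$$p(\theta)=1+\sum_j\frac{\eta}{b_j}\varphi(a_j),\qquad(\varphi(0),\varphi(1),\varphi(2))=(1,-2,1),$$
with respect to prior 0. The choice of $J$ gives $|p-1|\le1/2$.

**Separation.** We have $\mathbb E_0\varphi(a_j)=\mathbb E_0[a_j\varphi(a_j)]=0$ and $\mathbb E_0[a_j^2\varphi(a_j)]=2/3$. Thus $\theta$ has the same mean under both priors, while the mean of $g(\theta)$ is larger by $J\eta/9$ under prior 1.

The challengers' intervals are disjoint, so $\Sigma=\sum_i(\theta_i+g(\theta_i))\le1/16$. Its two means differ by $4\varepsilon$, and its standard deviation is at most $b\sqrt M\le\varepsilon/16$. The separation in Lemma 3 follows from Chebyshev's inequality.

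**Indistinguishability.** Fix any adaptive design with at most $N$ subjects. Let $\mathcal D$ be its data, including its external randomness, with laws $\mathbb P_0$ and $\mathbb P_1$. The likelihood factorizes over actions, and the priors are products. Hence
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_i(1+Z_i),\qquad Z_i=\mathbb E_0[p(\theta_i)-1\mid\mathcal D].$$
Here $|Z_i|\le1/2$ and $\mathbb E_0Z_i=0$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_i\mathbb E_0Z_i^2. \tag{10}$$

Fix $i$, and let $N_i$ be the number of subjects assigned to challenger $i$. The posterior of $\theta_i$ is proportional to its prior times the likelihood $\mathcal L$ in (9). Let $\psi=(\log\mathcal L)'$, so that $|\psi'|\le25N_i$. Put $H(\theta)=|\psi(\theta)|+\sqrt{N_i}$.

Condition on $\mathcal D$ and on all digits of $\theta_i$ except $a_j$. Three values of $\theta_i$ remain, with spacing $b_j$ and likelihoods $\mathcal L_0,\mathcal L_1,\mathcal L_2$. The conditional mean of $\varphi(a_j)$ is
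$$\frac{\mathcal L_0-2\mathcal L_1+\mathcal L_2}{\mathcal L_0+\mathcal L_1+\mathcal L_2}.$$
We claim that its absolute value is at most $C\min\{1,b_j^2H(\theta)^2\}$, where $\theta$ is any of the three values.

It is always at most two. If $b_jH(\theta)\le1$, then on the interval spanned by the three values,
$$|\psi|\le H(\theta)+50b_jN_i\le51H(\theta).$$
On that interval we therefore have $\mathcal L\le C\mathcal L(\theta)$, and
$$|\mathcal L''|=|\psi^2+\psi'|\,\mathcal L\le CH(\theta)^2\mathcal L(\theta).$$
The numerator is at most $b_j^2\sup|\mathcal L''|$ in absolute value, which proves the claim.

Average the claim over the posterior and sum the two resulting geometric series:
$$|Z_i|\le C\eta\,\mathbb E_0\Big[\sum_j\min\{b_j^{-1},\,b_jH(\theta_i)^2\}\,\Big|\,\mathcal D\Big]\le C\eta\,\mathbb E_0[H(\theta_i)\mid\mathcal D].$$
Given all the parameters, the score $\psi(\theta_i)$ evolves as a martingale during the experiment. Its increments are at most five in absolute value, and they vanish unless challenger $i$ is assigned. Hence $\mathbb E_0H(\theta_i)^2\le C\,\mathbb E_0N_i$.

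Jensen's inequality and (10) now give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\eta^2\sum_i\mathbb E_0N_i\le C\eta^2N.$$
By Pinsker's inequality and Lemma 3, both estimation and selection require
$$N\ge\frac c{\eta^2}\ge c\,\frac{K^2}{\varepsilon^2}\log^2\min\{K,1/\varepsilon\}.\qquad∎$$
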